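# Approximating SHAP on the Probability Scale: Divergence, Best Order and Accuracy Limit of the Order-K Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-$K$ formula of Hu & Wang (2023) gives exact SHAP values for models with at most $K$-way interactions, using only very small and very large feature subsets. For other models, they raise $K$ until the answer settles. We ask whether it settles for a logistic model explained on the probability scale. We show that with many features, the iteration is generally a divergent asymptotic series. Let $s$ be the Euclidean norm of the other features' contributions to the log-odds. When these contributions sum to zero, the worst-case error of order $K=2n$ is $n!\,(s^2/2\pi^2)^n$ up to polynomial factors. For small $s$, the best order is therefore about $4\pi^2/s^2$, with error about $e^{-2\pi^2/s^2}$. Exponentially small error remains attainable exactly when the contributions sum to less than $4\pi$ in absolute value. Past the best order, the error with $p$ features can reach $2^{p/2-O(\sqrt p)}$. Finally, we prove that the accuracy limit is intrinsic. On one-hidden-layer networks built from such models, every method restricted to subsets of size at most $p/4$ or at least $3p/4$ has worst-case error at least $e^{-C/s^2}$.

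## 1 Introduction

Many models used for decisions report a probability. A credit scorecard, for instance, adds one term per feature and passes the sum through a logistic link. SHAP (Lundberg & Lee, 2017) attributes such a prediction to the features. On the log-odds scale this is easy. On the probability scale, the link creates interactions of every order, and exact computation is intractable in general (Marzouk, Bassan, Katz, & de la Higuera, 2025).

Hu & Wang (2023) showed that a model of interaction order $K$ can be explained exactly from two "tails" of subsets, those with at most $\lceil K/2\rceil$ features present or absent. When the order is unknown, or high-order interactions are thought to be weak, they increase $K$ until two consecutive answers are close. Their experiments use polynomials of order at most six, where the procedure reaches the exact answer.

The closest later work is Uribarri & Matakos (2026). They prove that rules on the two tails attain the optimal cost of exactness to leading order, and they identify these rules with two-point Hermite quadrature. They also compute the error caused by each interaction of too high an order, and observe that the tails miss a hard threshold. Those formulas leave the error of a smooth model as a signed sum of exponentially many terms. For product games, Mohammadi et al. (2026) prove geometric convergence of Gauss–Legendre quadrature, which uses the factors of the game in place of its tails.

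To our knowledge, these works leave the following question open. *For a smooth model with many features, does a higher order give a better answer, and if not, can the same subsets be used better?* Our contributions are:

a. We bound the error of every order for additive scores with a link function, independently of the number of features.

b. We prove that the iteration diverges factorially in the many-feature limit of logistic models, however small the positive norm $s$ is.

c. We find the worst-case error and the best order when the contributions cancel, and the sharp threshold $4\pi$ on their sum.

d. We prove that no method on the two tails, even a nonlinear or randomized one with much deeper tails, removes the accuracy limit.

Section 2 states and explains the results. Section 3 gives numerical examples, and Section 4 lists open questions. All proofs are in the Appendix.

## 2 Methodologies

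We first write the iteration as a series. We then bound its error, show that the bound is sharp, and turn to other methods on the tails.

### 2.1 Shapley values and the order-K formula

We work with baseline SHAP (B-SHAP). For a model $f$ with features $M=\{1,\dots,p\}$, an input $x$ and a baseline $z$, its cost function is $c(f,u)=f(x_u,z_{\bar u})$. We fix the feature $j$ to be explained, and reserve $i$ for $\sqrt{-1}$.

Let $d_m$ be the average of $c(f,u+j)-c(f,u)$ over all $u\subseteq M\setminus j$ of size $m$. The Shapley value is $\phi_j=\frac1p\sum_{m=0}^{p-1}d_m$. For $K=2n\le p+1$, the order-$K$ formula is

$$\phi_j^{(2n)}=\sum_{m=0}^{n-1}a_m(d_m+d_{p-1-m}),$$

where the coefficients solve

$$2\sum_{m=r}^{n-1}a_m\frac{\binom{p-2r-1}{m-r}}{\binom{p-1}{m}}=B_r:=\frac{r!\,r!}{(2r+1)!},\qquad r=0,\dots,n-1.\tag{1}$$

It evaluates only subsets with $|u|\le n$ or $|u|\ge p-n$. Like the iteration after its first step, we use even orders only.

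Owen (1972) showed that $\phi_j$ is the integral over $[0,1]$ of the *profile*

$$H(t)=\sum_m d_m\binom{p-1}{m}t^m(1-t)^{p-1-m}.$$

Throughout, $\tau=t(1-t)$. The *symmetric part* of $H$ is a polynomial in $\tau$:

$$\tfrac12\big(H(t)+H(1-t)\big)=A(\tau)=\sum_k\alpha_k\tau^k.$$

**Proposition 1.** For every model, $\phi_j=\sum_kB_k\alpha_k$ and $\phi_j^{(2n)}=\sum_{k<n}B_k\alpha_k$.

This restates the symmetric case of the Hermite description in Uribarri & Matakos (2026). Each step of the iteration adds one term of a series. For fixed $p$ the series is finite, but reaching its end can take exponentially many evaluations. We therefore seek statements that are uniform in $p$.

### 2.2 Bounding the error with a known link function

**Assumption 1.** The model is $f(x)=\psi\big(g_0+\sum_lg_l(x_l)\big)$, where $\psi'(y)=\int_{\mathbb R}\kappa(\lambda)e^{i\lambda y}d\lambda$ for an integrable $\kappa$.

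A *logistic model* has $\psi(y)=\sigma(y)=1/(1+e^{-y})$, for which $\kappa(\lambda)=\lambda/(2\sinh\pi\lambda)$.

Let $b$ be the score at the baseline, and let $w_l=g_l(x_l)-g_l(z_l)$ be the *shift* of feature $l$. Then $c(f,u)=\psi(b+\sum_{l\in u}w_l)$. We define the *net shift*, *spread* and *total shift* of the other features by

$$\mu=\sum_{l\ne j}w_l,\qquad s=\Big(\sum_{l\ne j}w_l^2\Big)^{1/2},\qquad W=\sum_{l\ne j}|w_l|.$$

Many small shifts of both signs can keep $\mu$ and $s$ bounded while $W$ grows like $\sqrt p$.

**Theorem 1.** Under Assumption 1, let $V(\lambda)=\min\{W|\lambda|,\ |\mu\lambda|+s^2\lambda^2/2\}$. Then

$$|\phi_j^{(2n)}-\phi_j|\le2\sqrt n\,|w_j|\int_{\mathbb R}|\kappa(\lambda)|\Big(\frac{eV(\lambda)}{4n}\Big)^nd\lambda.$$

**Corollary 1.** For a logistic model:

(1) $|\phi_j^{(2n)}-\phi_j|\le3n^2(W/4\pi)^n|w_j|$.

(2) If $s>0$ and $D:=\sqrt{\mu^2+8ns^2}<4\pi$, then

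$$|\phi_j^{(2n)}-\phi_j|\le\frac{8\pi^2\sqrt n}{(4\pi-D)^2}\exp\Big(-\frac{(D-|\mu|)^2}{8s^2}\Big)|w_j|.$$

For fixed $|\mu|<4\pi$ and small $s$, take $n=\lfloor(16\pi^2-\mu^2)/(8s^2)\rfloor-1$. Part (2) then gives an error of $O(s^{-5})\,e^{-(4\pi-|\mu|)^2/(8s^2)}|w_j|$.

These bounds remain valid if $|\mu|$, $s$ and $W$ are replaced by upper bounds. They extend by linearity to weighted sums of models, and to kernel SHAP by averaging over the baseline.

The main tool is a version of the lemma of Hoeffding (1963) in which the success probability may be any complex number.

**Lemma 1.** For complex $t$ and real $\theta$, we have $|\operatorname{Im}t|\le|\tau|$ and

$$|1-t+te^{i\theta}|\le e^{|\tau||\theta|},\qquad\big|(1-t+te^{i\theta})e^{-it\theta}\big|\le e^{|\tau|\theta^2/2}.$$

The right-hand sides depend on $t$ only through $|\tau|$, so Cauchy's estimate applies directly to the series in Proposition 1. Combining a product bound with Cauchy's estimate is a familiar device, used for example by Roos (2000). Isaev & McKay (2016) give a different extension of Hoeffding's lemma, with complex values and real probabilities.

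### 2.3 Divergence and the best order

Corollary 1(2) limits how large the order may be. The next result shows that such a limit is needed.

**Theorem 2.** Consider logistic models with $p\to\infty$, $\max_l|w_l|\to0$ and $w_j\ne0$. Suppose that $b$, $\mu$ and $s$ converge, and use the same letters for their limits. Assume $s>0$, and that $b_0=b$ and $b_1=b+\mu$ are either both nonzero or both zero. Then

$$\delta_n=\lim_{p\to\infty}\frac{\phi_j^{(2n+2)}-\phi_j^{(2n)}}{w_j}$$

exists for every $n$. With $R^2=\pi^2+\min(b_0^2,b_1^2)$,

$$0<\limsup_{n\to\infty}\frac{|\delta_n|}{n!\,\big(s^2/(2R^2)\big)^n}<\infty.$$

The difference between consecutive orders is what the stopping rule monitors. It grows factorially, although the true ratio $\phi_j/w_j$ always lies in $(0,1/4]$. The cause is the pair of poles of $\sigma$ at $\pm i\pi$.

We now turn to the worst case. Let $E_K(\mu,s)$ be the supremum of $|\phi_j^{(K)}-\phi_j|/|w_j|$ over all $p\ge K$ and all logistic models with $w_j\neq0$, absolute net shift at most $\mu$ and spread at most $s$.

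**Theorem 3.**

(1) For all $n\ge1$ and $s>0$, with $T_n=n!\,\big(s^2/(2\pi^2)\big)^n$,

$$\frac{T_n}{5(1+ns^2)}\le E_{2n}(0,s)\le3n^{3/2}\,T_n.$$

Hence, as $s\to0$, the best order is $(1+o(1))\,4\pi^2/s^2$, and

$$\min_KE_K(0,s)=\exp\Big(-\frac{2\pi^2}{s^2}+O\big(\log\tfrac1s\big)\Big).$$

(2) We have $\inf_KE_K(\mu,s)\to0$ as $s\to0$ if and only if $\mu<4\pi$. Likewise, as $K\to\infty$, the worst-case error over models with total shift at most $W$ tends to $0$ if $W<4\pi$, and to infinity if $W\ge4\pi$.

(3) Fix $s>0$. For every large odd $p$, there are a logistic model with net shift $0$ and spread $s$, and an order $K=p/2+O(1)$, such that

$$|\phi_j^{(K)}-\phi_j|\ge2^{\,p/2-O(\sqrt p)}.$$

For any model with values in $[0,1]$, the error of every order is at most $p\,2^{p/2}$.

Part (3) shows that divergence also occurs at finite $p$. A logistic regression with arbitrarily small weight norm has the same exponential error growth as the worst bounded model.

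### 2.4 Approximating SHAP with any method on the two tails

A divergent series can often be repaired by reweighting its terms. We show that the tails do not hold enough information for this.

Take $x=(1,\dots,1)$ and $z=0$. Let $\mathcal N_p(s)$ be the set of finite sums $\sum_rv_rf_r$ with $\sum_r|v_r|\le1$, where each $f_r$ is a logistic regression with $|w_j|\le1$, net shift $0$ and spread at most $s$. These are one-hidden-layer networks of arbitrary width.

**Theorem 4.** There is an absolute constant $C$ such that, for all $0<s\le1$ and $p\ge12$, some $f\in\mathcal N_p(s)$ satisfies

$$c(f,u)=0\ \text{ whenever }|u|\le p/4\text{ or }|u|\ge3p/4,\qquad\text{and}\qquad\phi_j\ge e^{-C/s^2}.$$

A method has *depth* $r$ if it sees only the values $c(f,u)$ with $|u|\le r$ or $|u|\ge p-r$.

**Corollary 2.** Let $0<s\le1$ and $2\pi^2/s^2\le r\le p/4$.

(1) Every method of depth $r$ has worst-case expected absolute error at least $e^{-C/s^2}$ on $\mathcal N_p(s)$. A deterministic linear method has such an error on a single logistic regression.

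(2) The formula of order $2\lfloor2\pi^2/s^2\rfloor$ has depth at most $r$ and error $O(s^{-4})e^{-2\pi^2/s^2}$ on $\mathcal N_p(s)$.

Thus the iteration, stopped at the right order, is optimal among tail methods up to the constant in the exponent. Deepening the tails from a constant to $p/4$ can change only that constant.

The construction uses aliasing. On binary inputs, subtracting $2\pi$ from a coordinate of $\theta$ leaves the wave $e^{i\theta\cdot u}$ unchanged. A wave that oscillates $N$ times across the subset sizes can therefore be written with a vector $\theta$ of sum zero and norm only $O(\sqrt N)$. This makes it cheap enough to build a bump supported on the middle sizes.

## 3 Numerical examples

The values in this section come from closed-form expressions.

### 3.1 A logistic scorecard

Let $p=2N+1$ and $b=0$. Feature $j$ and $N$ other features double the odds, and the remaining $N$ halve them. Every marginal contribution of $j$ lies in $(0,1/6]$, so $\phi_j$ does too.

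By Equation (A4) in the Appendix, $\alpha_k=\binom Nk\Delta_k$. Here $\Delta_k$ is the central difference of order $2k$ and step $\log2$ of $\sigma(y+\log2)-\sigma(y)$ at $y=0$:

$$\Delta_0,\dots,\Delta_5=\tfrac16,\ -\tfrac1{30},\ \tfrac1{45},\ -\tfrac{13}{510},\ \tfrac{113}{2805},\ -\tfrac{8573}{109395}.$$

**Table 3-1. Order-$K$ values for the scorecard. The true value lies in $(0,0.167]$.**

| $p$ | $s$ | $K=2$ | $K=4$ | $K=6$ | $K=8$ | $K=10$ | $K=12$ |
|---|---|---|---|---|---|---|---|
| 11 | 2.19 | 0.167 | 0.139 | 0.146 | 0.144 | 0.145 | 0.145 |
| 21 | 3.10 | 0.167 | 0.111 | 0.144 | 0.123 | 0.136 | 0.129 |
| 41 | 4.38 | 0.167 | 0.056 | 0.196 | −0.011 | 0.299 | −0.140 |
| 81 | 6.20 | 0.167 | −0.056 | 0.522 | −1.277 | 4.567 | −14.035 |

With 11 features the iteration settles quickly. With 41 features, order 8 gives a negative value to a feature that always raises the prediction.

### 3.2 The probit link

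For the probit link, $\kappa(\lambda)=e^{-\lambda^2/2}/(2\pi)$. We have $(eV/4n)^n\le(4\vartheta)^{-n}e^{\vartheta V}$ for every $\vartheta>0$, and $\kappa e^{\vartheta V}$ is integrable when $\vartheta s^2<1$. Theorem 1 therefore gives geometric convergence, uniformly in $p$, for any fixed net shift and any $s<2$.

The threshold $2$ is sharp. In the many-feature limit with $b=\mu=0$, Equation (A3) gives

$$\delta_n=\frac{(-s^2/4)^n}{\sqrt{2\pi}\,(2n+1)}.$$

Up to a constant factor, this is the series for $\arctan(s/2)$, which diverges for $s>2$.

## 4 Future works

We have shown that the order-$K$ iteration on logistic models should be treated as an asymptotic expansion and stopped early, in the classical sense of optimal truncation (Boyd, 1999). In particular, returning the highest order computed is unsafe when the tolerance has not been met.

Three questions remain. First, our constant $C$ in Theorem 4 is very large, and we do not know its best value. Second, for $0<\mu<4\pi$ we have not shown that the exponent in Corollary 1(2) is sharp. Third, it would be useful to have a notion of spread for scores that contain interactions, such as boosted trees.

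## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39.

Boyd, J. P. (1999). The devil's invention: asymptotic, superasymptotic and hyperasymptotic series. *Acta Applicandae Mathematicae*, 56.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Hu, L., & Wang, K. (2023). Computing SHAP efficiently using model structure information. arXiv:2309.02417.

Isaev, M., & McKay, B. D. (2016). On a bound of Hoeffding in the complex case. arXiv:1603.00613.

Lundberg, S. M., & Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.

Marzouk, R., Bassan, S., Katz, G., & de la Higuera, C. (2025). On the computational tractability of the (many) Shapley values. arXiv:2502.12295.

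Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., & Chau, S. L. (2026). QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18.

Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory of Probability and Its Applications*, 45.

Uribarri, G., & Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

## Appendix

### Proof of Proposition 1

The first identity follows from $\int_0^1\tau^kdt=B_k$. For the second, expand $\tau^r=\sum_m\binom{p-1-2r}{m-r}t^m(1-t)^{p-1-m}$. Comparing coefficients in the definition of $A$ gives

$$\frac{d_m+d_{p-1-m}}2=\sum_{r}\alpha_r\binom{p-1-2r}{m-r}\Big/\binom{p-1}m.$$

Only $r\le m$ contributes. Multiply by $2a_m$, sum over $m<n$, and apply Equation (1). ∎

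### Proof of Lemma 1

Write $t=\xi+iy$ and $a=|t|^2-\xi$. Then

$$|\tau|^2=|t|^2|1-t|^2=(a+\xi)(a+1-\xi)=a^2+y^2,\tag{A1}$$

so $|y|\le|\tau|$. Also,

$$|1-t+te^{i\theta}|^2=1+2\big[a(1-\cos\theta)-y\sin\theta\big].$$

Since $1+2v\le e^{2v}$,

$$|1-t+te^{i\theta}|\le\exp\big(a(1-\cos\theta)-y\sin\theta\big).$$

By Cauchy–Schwarz and (A1), the exponent is at most $|\tau||e^{i\theta}-1|\le|\tau||\theta|$. Multiplying by $|e^{-it\theta}|=e^{y\theta}$ changes the exponent to

$$a(1-\cos\theta)+y(\theta-\sin\theta)\le|\tau|\,|e^{i\theta}-1-i\theta|\le|\tau|\theta^2/2.\qquad∎$$

### Proof of Theorem 1

Put $\eta(\lambda)=\int_0^{w_j}e^{i\lambda v}dv$, so that $|\eta|\le|w_j|$. The profile is the expected marginal contribution when each other feature is present independently with probability $t$. Hence

$$H(t)=\int\kappa(\lambda)\eta(\lambda)e^{i\lambda b}P_\lambda(t)\,d\lambda,\qquad P_\lambda(t)=\prod_{l\ne j}(1-t+te^{i\lambda w_l}).$$

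Let $A_\lambda(\tau)=\sum_k\alpha_k(\lambda)\tau^k$ be the symmetric part of $P_\lambda$. Proposition 1 gives

$$\phi_j-\phi_j^{(2n)}=\int\kappa\,\eta\,e^{i\lambda b}\int_0^1\Big[A_\lambda(\tau)-\sum_{k<n}\alpha_k(\lambda)\tau^k\Big]dt\,d\lambda.\tag{A2}$$

By Lemma 1, $|P_\lambda(t)|\le e^{V|\tau|}$ for all complex $t$, where $V=V(\lambda)$. For the second expression in $V$, first factor out $e^{i\lambda\mu t}$ and use $|\operatorname{Im}t|\le|\tau|$. Thus $|A_\lambda(\tau)|\le e^{V|\tau|}$ on $\mathbb C$, and Cauchy's estimate gives

$$|\alpha_k(\lambda)|\le e^{V\rho}\rho^{-k}\quad\text{for all }\rho>0.$$

In particular, $|\alpha_0(\lambda)|\le1$ and $|\alpha_k(\lambda)|\le(eV/k)^k$.

Fix $t\in[0,1]$ and put $X=V\tau$. We claim that the bracket in (A2) has modulus at most $\frac e2(n+1)(eX/n)^n$. It vanishes when $X=0$, which leaves two cases.

(I) If $X\ge n$, use $|A_\lambda(\tau)|\le1$ and the fact that $(eX/k)^k$ increases in $k$ on $(0,X]$. Each of the $n+1$ terms of the bracket is then at most $(eX/n)^n$ in modulus.

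(II) If $0<X<n$, take $\rho=(n+1)/V$. The modulus of the bracket is at most

$$e^{n+1}\sum_{k\ge n}\Big(\frac X{n+1}\Big)^k\le(n+1)\,e\Big(\frac n{n+1}\Big)^n\Big(\frac{eX}n\Big)^n\le\frac e2(n+1)\Big(\frac{eX}n\Big)^n.$$

Integrating in $t$ replaces $\tau^n$ by $B_n$. Finally, $\binom{2n}n\ge4^n/(2\sqrt n)$ gives $\frac e2(n+1)B_n\le2\sqrt n\,4^{-n}$. ∎

### Proof of Corollary 1

Expanding $1/\sinh\pi\lambda=2\sum_{\nu=1,3,\dots}e^{-\nu\pi\lambda}$ gives

$$m_k:=\int\kappa|\lambda|^kd\lambda=\frac{2(k+1)!}{\pi^{k+2}}\sum_{\nu=1,3,\dots}\nu^{-k-2}\le\frac{(k+1)!}{4\pi^k}.$$

Part (1) follows from $V\le W|\lambda|$ and $n!\le e\sqrt n(n/e)^n$.

For part (2), let $U(\lambda)=|\mu|\lambda+s^2\lambda^2/2$ and $\lambda_0=(D-|\mu|)/s^2$. Then $U(\lambda_0)=4n$ and $U'(\lambda_0)=D$. The function $\log U$ is concave on $(0,\infty)$, so it lies below its tangent at $\lambda_0$:

$$\Big(\frac{eU(\lambda)}{4n}\Big)^n\le e^{n+D(\lambda-\lambda_0)/4}=e^{-(D-|\mu|)^2/(8s^2)}\,e^{D\lambda/4}.$$

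To finish, apply Theorem 1 with

$$\int\kappa\,e^{D|\lambda|/4}d\lambda=2\sum_{\nu=1,3,\dots}(\nu\pi-D/4)^{-2}\le\frac{4\pi^2}{(4\pi-D)^2}.\qquad∎$$

### Proof of Theorem 2

**The limit.** This step also holds for $s=0$ and for the probit link. Locally uniformly in complex $t$,

$$\log(1-t+te^{i\theta})=it\theta-\tau\theta^2/2+O(|\theta|^3)\quad\text{as }\theta\to0.$$

So $P_\lambda(t)\to P_\lambda^\infty(t)=e^{i\lambda\mu t-\lambda^2s^2\tau/2}$ locally uniformly. Each $\alpha_k(\lambda)$ then tends to the corresponding coefficient $\alpha_k^\infty(\lambda)$ of $P_\lambda^\infty$.

Along the sequence, $|\alpha_k(\lambda)|$ is bounded by a fixed polynomial in $|\lambda|$. Also $|P_\lambda|\le1$ on $[0,1]$, and $\eta/w_j\to1$ boundedly. Dominated convergence gives $\phi_j/w_j\to S$ and $\phi_j^{(2n)}/w_j\to S_n=\sum_{k<n}\delta_k$, where

$$S=\int\kappa\,e^{i\lambda b}\int_0^1P_\lambda^\infty\,dt\,d\lambda,\qquad\delta_k=B_k\int\kappa\,e^{i\lambda b}\alpha_k^\infty(\lambda)\,d\lambda.\tag{A3}$$

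**The coefficients.** Let $t(\tau)=(1-\sqrt{1-4\tau})/2$, and let $c_{r,h}$ be the coefficient of $\tau^r$ in $t(\tau)^h$. These coefficients are nonnegative and vanish for $h>r$. We have $c_{r,r}=1$, and $c_{r,h}\le4^r$ because $t(1/4)=1/2$.

Expanding $P_\lambda^\infty$ gives $\delta_k=\frac12B_k\big(\beta_k(b_0,\mu)+\beta_k(b_1,-\mu)\big)$, where

$$\beta_k(b,\mu)=\sum_{0\le h\le r\le k}\frac{(s^2/2)^{k-r}}{(k-r)!}\,\frac{\mu^h}{h!}\,c_{r,h}\,\sigma^{(2k-2r+h+1)}(b).$$

Put $\zeta=b-i\pi$. Differentiating $\sigma'(y)=-\sum_{\nu\in\mathbb Z\text{ odd}}(y-i\pi\nu)^{-2}$ gives

$$\sigma^{(N+1)}(b)=-(-1)^N(N+1)!\,\big(2\operatorname{Re}\zeta^{-N-2}+\varepsilon_N|\zeta|^{-N-2}\big),\qquad N\ge0,$$

where $\varepsilon_N\to0$.

Substitute this into $\beta_k$ and divide by $(s^2/2)^k|\zeta|^{-2k-2}(2k+1)!/k!$. Apart from $h!$, the factorials in the term $(r,h)$ combine into

$$\frac{k!\,(2k-2r+h+1)!}{(k-r)!\,(2k+1)!}=\Big(\prod_{v=0}^{r-1}\frac{k-v}{2k+1-v}\Big)\frac{(2k-2r+h+1)!}{(2k-r+1)!}\le\frac{2^{-r}}{(r-h)!}.$$

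As $k\to\infty$, this ratio tends to $2^{-r}$ if $h=r$, and to $0$ if $h<r$. The normalized term is bounded by $C_1^{r+1}/(h!(r-h)!)$ with $C_1$ independent of $k$, and this bound is summable. Dominated convergence yields

$$B_k\beta_k(b,\mu)=-2\,k!\,(s^2/2)^k\Big[\operatorname{Re}\big(\zeta^{-2k-2}e^{-\mu\zeta/s^2}\big)+o(|\zeta|^{-2k})\Big].$$

**No cancellation.** If $|b_0|\ne|b_1|$, the endpoint with the smaller modulus dominates. If $|b_0|=|b_1|$, then $\mu=0$ or $b_1=-b_0$, and the two values of $\beta_k$ are equal because $\sigma'$ is even. In either case,

$$\delta_k=k!\,\big(s^2/(2R^2)\big)^k\big[C_2\cos(2k\vartheta+\vartheta')+o(1)\big].$$

Here $C_2\ne0$, $\vartheta'$ is a constant, and $\vartheta$ is the argument of a dominant $\zeta$. If $b_0b_1\ne0$, then $2\vartheta\notin\pi\mathbb Z$, so the cosine does not tend to zero. If $b_0=b_1=0$, its modulus is $1$. ∎

### Proof of Theorem 3

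**Part (1).** Theorem 1 bounds $E_{2n}(0,s)$ by $2\sqrt n\,(es^2/8n)^nm_{2n}$. Use $m_{2n}\le(2n+1)!/(4\pi^{2n})$, $\binom{2n}n\le4^n/\sqrt{\pi n}$ and $n!\le e\sqrt n(n/e)^n$. The bound becomes

$$\frac{e}{2\sqrt\pi}\sqrt n\,(2n+1)\,T_n\le3n^{3/2}T_n.$$

For the lower bound, take $b=0$, $N$ shifts equal to $s/\sqrt{2N}$, and $N$ shifts equal to $-s/\sqrt{2N}$. Let $N\to\infty$ and $w_j\to0$. With $X=\lambda^2s^2\tau/2$, Equation (A3) and Taylor's formula give

$$S-S_n=\int\kappa\int_0^1\frac{(-X)^n}{n!}\int_0^1n(1-v)^{n-1}e^{-Xv}\,dv\,dt\,d\lambda.$$

Since $e^{-Xv}\ge(1-v)^X$, the innermost integral is at least $n/(n+X)$. Also $X\le\lambda^2s^2/8$. Jensen's inequality for the density $\kappa\lambda^{2n}/m_{2n}$ gives

$$|S-S_n|\ge\frac{B_n(s^2/2)^nm_{2n}}{n!}\Big(1+\frac{s^2m_{2n+2}}{8n\,m_{2n}}\Big)^{-1}.$$

The first factor is at least $2T_n/\pi^2\ge T_n/5$. Moreover, $m_{2n+2}/m_{2n}\le(2n+2)(2n+3)/\pi^2\le8n^2$. This proves the lower bound.

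With $n_*=2\pi^2/s^2$, Stirling's formula gives

$$\log T_n=-n_*+n_*J(n/n_*)+O(\log(n+1)),\qquad J(y)=y\log y-y+1.$$

The function $J$ is convex and nonnegative, and vanishes only at $1$. The claims about the best order and error follow.

**Part (2).** The positive statements follow from Corollary 1. For the negative ones, take all shifts other than $w_j$ equal to $4\pi/(p-1)$, and let $p\to\infty$ and $w_j\to0$. Here $\mu=W=4\pi$, and the spread tends to $0$. It suffices to show that $e_n:=\sup_b|S-S_n|$ is positive for every $n$ and tends to infinity.

By (A3), $S-S_n=\int\kappa\,e^{i\lambda b}r(\lambda)\,d\lambda$, where $r(\lambda)$ is the error of the truncated series for the profile $e^{4\pi i\lambda t}$. If $e_n=0$, Fourier uniqueness gives $r\equiv0$. But $r^{(2n)}(0)$ is a nonzero multiple of the error for $t^{2n}$, which is $(-1)^nB_n$. So $e_n>0$.

For the growth, write the limiting profile as

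$$\sigma'(b+4\pi t)=-\frac1{16\pi^2}\sum_{\nu\in\mathbb Z\text{ odd}}(t_\nu-t)^{-2},\qquad t_\nu=\xi+\frac{i\nu}4,\quad\xi=-\frac b{4\pi}.$$

The sum over $|\nu|\ge3$ is analytic and uniformly bounded on $|\operatorname{Im}t|\le1/2$. By Lemma 1, its symmetric part is analytic and bounded on $|\tau|\le1/2$. It therefore contributes $O(2^{-n})$ to the error.

Put $\omega=t_1(1-t_1)$. The symmetric part of $1/(t_1-t)$ is $(t_1-\frac12)/(\tau-\omega)$, a geometric series in $\tau$. Its truncation error is

$$Q_n(t_1)=\omega^{-n}\int_0^1\frac{\tau^n}{t_1-t}\,dt.$$

Differentiating in $t_1$ gives $S-S_n=\operatorname{Re}Q_n'(t_1)/(8\pi^2)+O(2^{-n})$. The density $\tau^n/B_n$ concentrates at $t=1/2$, so uniformly for $\xi\in[0,1]$,

$$Q_n'(t_1)=2nB_n\,\omega^{-n-1}(1+o(1)).$$

By (A1), $|\omega|^2=(\xi^2-\xi+\frac1{16})^2+\frac1{16}$. Thus $|\omega|$ attains its minimum $1/4$ at $\xi_0=\frac12-\frac{\sqrt3}4$. Since $d\omega/d\xi=1-2t_1\ne0$, the argument of $\omega$ has nonzero derivative there.

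For large $n$ we can therefore choose $\xi=\xi_0+O(1/n)$ with $\omega^{n+1}>0$. Then $|\omega|=\frac14+O(n^{-2})$, so $\omega^{-n-1}=4^{n+1}(1+o(1))$. As $4^nB_n$ has order $n^{-1/2}$, we obtain $e_n=\Omega(\sqrt n)$.

**Part (3).** Let $p=2N+1$, with $N$ other shifts equal to $a$ and $N$ equal to $-a$. Then

$$P_\lambda(t)=\big(1-4\tau\sin^2(\lambda a/2)\big)^N.\tag{A4}$$

The factor $-4\sin^2(\lambda a/2)$ is the Fourier multiplier of the central second difference, which gives the formula used in Section 3.1.

Now take $a=s/\sqrt{2N}$, $w_j=a$ and $b=-a/2$. Then

$$\alpha_k=2(-4)^k\binom Nk\int_0^\infty\frac{\sin^{2k+1}(\lambda a/2)}{\sinh\pi\lambda}\,d\lambda.$$

Split the integral into consecutive intervals of length $2\pi/a$. The pieces alternate in sign, and each is at most $e^{-2\pi^2/a}$ times the previous one in modulus. For large $N$, the integral is therefore at least half of its first piece. Restricting that piece to $|\lambda-\pi/a|\le1$ shows that, for $k\le N$, the integral is at least

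$$\cos^{2N+1}(a/2)\,e^{-\pi^2/a-\pi}=e^{-O(\sqrt N)}.$$

Take $k=\lfloor N/2\rfloor$. Since $4^kB_k\ge1/(2k+1)$ and $\binom Nk\ge2^N/(N+1)$,

$$|\phi_j^{(2k+2)}-\phi_j^{(2k)}|=B_k|\alpha_k|\ge2^{N-O(\sqrt N)}.$$

One of these two orders has at least half this error.

For a model with values in $[0,1]$, we have $|H(t)|\le(|t|+|1-t|)^{p-1}$. On $|\tau|=1/4$,

$$(|t|+|1-t|)^2=(|t|-|1-t|)^2+4|\tau|\le2.$$

Cauchy's estimate and $B_k\le4^{-k}$ give $B_k|\alpha_k|\le2^{p/2}$. The series has at most $p$ terms. ∎

### Proof of Theorem 4

Take $j=p$ and $m=p-1$. Identify $u$ with its indicator vector, and write $k(u)=|u\setminus j|$. Let $\Theta=\{\theta\in\mathbb R^p:\sum_{l\ne j}\theta_l=0\}$, with the Euclidean norm. Put $L=\lceil10^6/s^2\rceil$. Implied constants in this proof are absolute.

**Step 1: a bump on the middle sizes.** We use the standard convolution construction (Hörmander, 1983, Section 1.3). Let $U_r$ be independent and uniform on $[-\ell_r,\ell_r]$, where

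$$\ell_0=\frac18,\qquad\ell_r=\frac L{48\max(r,L)^2}\quad(r\ge1).$$

Then $\sum_{r\ge1}\ell_r\le1/24$. The density $\Psi$ of $\frac12+\sum_{r\ge0}U_r$ is continuous, vanishes outside $(1/3,2/3)$, and equals $4$ on $[5/12,7/12]$.

Its Fourier coefficients on $[0,1]$ satisfy $|\hat\Psi(N)|\le\prod_r\min\{1,(2\pi|N|\ell_r)^{-1}\}$. Put $r_0=\lfloor\sqrt{L|N|}/5\rfloor$. If $r_0\ge L$, each factor with $1\le r\le r_0$ is at most $48/(50\pi)<1/e$. So for every $N$,

$$|\hat\Psi(N)|\le e^{L-r_0}\le e^{L+1-\sqrt{L|N|}/5}.$$

**Step 2: aliasing.** For $N\in\mathbb Z$, let $N'\in\{0,\dots,m-1\}$ be the residue of $|N|$ modulo $m$. The vector with entries

$$2\pi\operatorname{sign}(N)\big(N'/m-\mathbf 1[l\le N']\big),\qquad l=1,\dots,m,$$

has sum zero and squared norm $4\pi^2N'(1-N'/m)\le4\pi^2|N|$. Each entry is congruent to $2\pi N/m$ modulo $2\pi$.

Append $0$ or $\pi$ as the last coordinate, and list the resulting vectors as $\theta_1,\theta_2,\ldots\in\Theta$ in order of increasing $|N|$. The index $h$ satisfies $4|N|-1\le h\le4|N|+2$. Since $u_j=(1-e^{i\pi u_j})/2$, the Fourier series of $\Psi$ gives

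$$u_j\Psi\big(k(u)/m\big)=\sum_{h\ge1}c_he^{i\theta_h\cdot u},\qquad\|\theta_h\|\le6\sqrt h,\quad|c_h|\le e^{3L-\sqrt{Lh}/10}.\tag{A5}$$

**Step 3: a common envelope.** To represent these waves exactly by sigmoids, we smooth their frequencies. Using one multiplier for all of them preserves the zeros of their sum.

Let $Y_1,Y_2,\dots$ be independent, with a fixed smooth even density $q_0$ supported in $[-1,1]$. Let $\rho$ be independent of them, with a fixed smooth density $q_1$ supported in $[1,2]$. Put

$$\gamma_h=\frac1{100h^2},\qquad\Xi=\sum_h\gamma_hY_h\theta_h.$$

Then $\Xi\in\Theta$ and $\|\Xi\|\le1/4$. Define

$$\chi(u)=\mathbb E\,e^{i\rho\Xi\cdot u}=\mathbb E\cos(\rho\Xi\cdot u),\qquad G(u)=u_j\Psi\big(k(u)/m\big)\chi(u).$$

The real game $G$ vanishes when $|u|\le p/4$ or $|u|\ge3p/4$.

For $\theta\in\Theta$ and a uniformly random $u$ with $j\in u$ and $k(u)=k$,

$$\mathbb E(\theta\cdot u)^2=\theta_j^2+\frac{k(m-k)}{m(m-1)}\sum_{l\ne j}\theta_l^2\le\|\theta\|^2.$$

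Since $\|\rho\Xi\|\le1/2$ and $\cos y\ge1-y^2/2$, the average of $\chi$ over these subsets is at least $7/8$. At least $\lfloor m/6\rfloor\ge p/12$ values of $k$ have $\Psi(k/m)=4$. Hence the Shapley value of $j$ in $G$ is at least $\frac1{12}\cdot4\cdot\frac78\ge\frac14$.

**Step 4: representation by sigmoids.** As in Barron (1993), we pass from a Fourier representation to a network. Let $q$ be smooth and supported in $[1,2]$. Put $F(y)=\int q(\rho)e^{i\rho y}d\rho$, and let $\Lambda\ge1$. We claim that

$$F(y)=\int\sigma(y/\Lambda-b)\,g(b)\,db\quad\text{with}\quad\int|g|=O\big(\|q\|_{C^2}\,e^{7\Lambda}\big).\tag{A6}$$

Take $g(b)=\frac i\pi\int q(\rho)\sinh(\pi\Lambda\rho)e^{i\Lambda\rho b}d\rho$. Integrating by parts twice gives

$$|g(b)|=O\Big(\frac{\|q\|_{C^2}\,\Lambda^2e^{2\pi\Lambda}}{1+\Lambda^2b^2}\Big),$$

which proves the bound. The Fourier transform of $\sigma'$ is $\pi\lambda/\sinh\pi\lambda$, so the two sides of the identity in (A6) have the same derivative. Both vanish at $-\infty$, which proves the claim.

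Now fix $h$. Put $\Xi'=\Xi-\gamma_hY_h\theta_h$ and $Z=1/\rho+\gamma_hY_h\in[0,2]$. Then

$$e^{i\theta_h\cdot u}\chi(u)=\mathbb E\exp\big(i\rho\,(Z\theta_h+\Xi')\cdot u\big).$$

The pair $(\rho,Z)$ is independent of $\Xi'$ and has density

$$q_1(\rho)\,\gamma_h^{-1}q_0\big((Z-1/\rho)/\gamma_h\big).$$

As a function of $\rho$, this density has $C^2$ norm $O(h^6)$, uniformly in $Z$.

For fixed $Z$ and $\Xi'$, apply (A6) to the integral over $\rho$, with $y=(Z\theta_h+\Xi')\cdot u$ and $\Lambda=13\sqrt h/s$. Then integrate over $Z\in[0,2]$ and $\Xi'$. This writes $e^{i\theta_h\cdot u}\chi(u)$ as an integral of functions $\sigma(w\cdot u-b)$, where

$$w=(Z\theta_h+\Xi')/\Lambda\in\Theta,\qquad\|w\|\le s.$$

The representing measure has total variation $O(h^6e^{91\sqrt h/s})$.

Sum over $h$ using (A5), and take real parts. This represents $G$ by a real signed measure whose total variation $\Gamma$ satisfies

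$$\Gamma=O\Big(e^{3L}\sum_hh^6e^{-9\sqrt h/s}\Big)=O(e^{3L}).$$

The vector $G/\Gamma\in\mathbb R^{2^p}$ is thus the mean of a bounded random vector of the form $\pm(\sigma(w\cdot u-b))_u$. In finite dimension, such a mean is a finite convex combination of these vectors. So $G/\Gamma$ is the cost function of a network in $\mathcal N_p(s)$. Its Shapley value is at least $1/(4\Gamma)\ge e^{-C/s^2}$. ∎

### Proof of Corollary 2

Let $f$ be given by Theorem 4. A method of depth $r$ sees only zeros on both $f$ and $-f$, so its output has the same distribution on both. Their Shapley values differ by at least $2e^{-C/s^2}$, which gives the lower bound.

For a deterministic linear method, the error is linear in the model. The outer weights of $f$ have absolute sum at most $1$, so some hidden unit has an error at least as large as that of $f$.

For part (2), linearity bounds the error on $\mathcal N_p(s)$ by $E_{2n}(0,s)$. Apply Theorem 3(1) with $n=\lfloor2\pi^2/s^2\rfloor$, for which $T_n\le e\sqrt n\,e^{-n}$. ∎
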